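# An Integral Test for Robust Projections on the Martingale Measures of a Continuous Price Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a utility function on the positive half-line, the robust projection of a set $\mathcal Q$ of models on the class of martingale measures is in general only an extended martingale measure, which may default. We ask which bounds $\sup_{Q\in\mathcal Q}E_R[g(dQ/dR)]<\infty$, with $g$ convex, exclude default. Suppose that prices are continuous, that the reference measure $R$ has bounded mean-variance tradeoff, that relative risk aversion is at least $\gamma>0$, and that $g$ grows at least like a power of order greater than $\max(1,1/\gamma)$. We show that default is excluded if $\int^\infty(\ell(y)/r(y))^{1/(1+\gamma)}\,dy/y=\infty$, where $[\ell(y),r(y)]=\{g\le y\}$. For constant relative risk aversion $\gamma$ the condition is also necessary, in every such market where continuous unhedgeable noise is present while prices move. A variant of the test extends, for continuous prices, the existence theorem of Kramkov and Weston.

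**Key words:** martingale measures, $f$-divergence, robust utility, strict local martingales, Muckenhoupt condition, integral test.

**Mathematics Subject Classification (2020):** Primary: 60G44, 91G10; Secondary: 60G48, 94A17.

## 1 Introduction

Convex duality turns the choice of an optimal portfolio into a projection problem: one looks for the martingale measure which is closest to the investor's model. If wealth must remain positive, this problem may have no solution, because mass can escape along a minimizing sequence. In this paper we determine how much model uncertainty can be tolerated before this happens.

Let $\mathcal P$ be the class of martingale measures which are absolutely continuous with respect to a reference measure $R$. If $v$ is the convex conjugate of the utility function $u$, the relevant divergences are

$$v_\lambda(P|Q)=E_Q\Big[v\Big(\lambda\frac{dP}{dQ}\Big)\Big],\qquad\lambda>0.$$

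A robust projection of a convex set $\mathcal Q$ of models is a measure which minimizes $\inf_{Q\in\mathcal Q}v_\lambda(\cdot|Q)$ over $\mathcal P$. Föllmer and Gundel [5] consider closed sets $\mathcal Q$ such that

$$\sup_{Q\in\mathcal Q}E_R\Big[g\Big(\frac{dQ}{dR}\Big)\Big]<\infty\tag{1}$$

for some superlinear function $g$. If $u$ is finite on the real line, they show that any such $g$ yields a robust projection in $\mathcal P$. If $u$ is defined on $(0,\infty)$, they obtain it in a larger class $\bar{\mathcal P}$ of extended martingale measures, under which a default may occur before the terminal time. Whether the default does occur matters for pricing. By Hugonnier, Kramkov, and Schachermayer [6], for a single model its absence is equivalent to the uniqueness of marginal utility-based prices of all bounded claims.

This suggests a question which does not seem to have been considered. *For which functions $g$ does (1) force the robust projection to be a true martingale measure when $u$ is defined on the half-line?*

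That default is possible, even for continuous prices, is known from the examples of Schachermayer [12], Delbaen and Schachermayer [2], and Kramkov and Schachermayer [7]. Larsen and Žitković [10] showed that for continuous prices the density of the projection is at least a local martingale. The closest earlier result is due to Kramkov and Weston [9]. They exclude default if relative risk aversion is bounded above and below and some martingale measure satisfies a Muckenhoupt condition, and they show that their exponent is optimal. Their condition involves conditional moments at all stopping times. It survives a change of model whose density is bounded above and away from zero, but it can be destroyed by an unbounded density with very light tails; see Remark 3.5.

Our criterion involves only the distribution of $\psi=dQ/dR$. In Section 2 we derive a formula for the probability of default when prices are continuous. In Section 3 we assume that $R$ has bounded mean-variance tradeoff, that relative risk aversion is at least $\gamma>0$, and that $\psi$ has a moment of order greater than $\max(1,1/\gamma)$. Theorem 3.2 states that the projection of $Q$ does not default if the quantile function $q$ of $\psi$ satisfies

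$$\int_0^{1/2}\Big(\frac{q(t)}{q(1-t)}\Big)^{1/(1+\gamma)}\frac{dt}{t}=\infty.\tag{2}$$

The filtration is arbitrary, and no upper bound on risk aversion is needed. Theorem 3.4 gives a similar test, with a larger exponent, when $R$ and $u$ satisfy the hypotheses of [9] instead. Its special case $\psi=1$ is the existence theorem of [9] for continuous prices.

In Section 4 we show that (2) is sharp for constant relative risk aversion. Suppose that continuous unhedgeable noise is present while prices move. Then for every distribution which fails the test there is a defaulting model whose density has tails no heavier than that distribution. As in [2] and [12], the density is built from two orthogonal local martingales. The new points are the exact control of its tails and the fact that the market is given in advance. We do not claim that the exponent in Theorem 3.4 is optimal.

Section 5 answers the question above under these assumptions. Our main result is Theorem 5.1. For example, if $g(x)=\exp(x^{\alpha})$ for large $x$ and $g(x)=\exp(x^{-\beta})$ for small $x$, then (1) excludes default exactly when

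$$\frac1\alpha+\frac1\beta\le1+\gamma.$$

No bound on positive or negative moments of the densities is sufficient.

## 2 Extended Martingale Measures and the Probability of Default

Let $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},R)$ satisfy the usual conditions, with $\mathcal F_0$ trivial and $\mathcal F=\mathcal F_T$. The price process $X$ is a $d$-dimensional **continuous** semimartingale. We write $\mathcal P$ for the class of probability measures $P\ll R$ under which $X$ is a local martingale, and $\mathcal P_e$ for those with $P\approx R$. We assume $\mathcal P_e\ne\emptyset$. Let $\mathcal V$ be the class of non-negative value processes $V=V_0+\int\xi\,dX$. Each of them is a supermartingale under every $P\in\mathcal P_e$.

**Definition 2.1.** Let $P\approx R$ be any probability measure. An *extended martingale measure* $\bar P$ is given by its *$P$-density*. This is a non-negative càdlàg process $Y$ with $Y_0=1$ such that $VY$ is a $P$-supermartingale for all $V\in\mathcal V$. Under a change of $P$, the process $Y$ is multiplied by the corresponding density process. The *probability of default* is

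$$\delta:=1-E_P[Y_T].$$

The class of extended martingale measures is denoted by $\bar{\mathcal P}$.

On a sufficiently rich space, $Y$ defines a measure $\bar P$ on the predictable $\sigma$-field with a default time $\zeta$, and $\delta=\bar P[\zeta\le T]$; see Föllmer [4] and [5], Remark 4.3. We only use the densities, so we need no such regularity. If $\delta=0$, then $Y$ is a martingale. In that case $Y_T\cdot P\in\mathcal P$, since $\pm X^i$, suitably stopped and shifted, belongs to $\mathcal V$.

The following assumption is in force throughout.

**Assumption 2.2.** The function $u:(0,\infty)\to\mathbb R$ is strictly increasing, strictly concave, and continuously differentiable. There are constants $\gamma>0$ and $C_0$ such that

$$u'(y)\le C_0\,(x/y)^\gamma\,u'(x)\qquad(0<x\le y).\tag{3}$$

Condition (3) holds with $C_0=1$ if $-xu''(x)/u'(x)\ge\gamma$. It implies the Inada conditions, and it remains valid if $\gamma$ is decreased. Put $v(y):=\sup_{x>0}\{u(x)-xy\}$. For $Q\approx R$ and $\bar P\in\bar{\mathcal P}$ with $Q$-density $Y$, put $v_\lambda(\bar P|Q):=E_Q[v(\lambda Y_T)]$. We use the following result of Kramkov and Schachermayer [8], Theorem 2; see also [9], Section 2.

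**Theorem 2.3.** *Let $Q\approx R$ satisfy*

$$\inf_{P\in\mathcal P_e}v_\lambda(P|Q)<\infty\qquad\text{for all }\lambda>0.\tag{4}$$

*For each $\lambda>0$, the function $v_\lambda(\cdot|Q)$ attains its minimum over $\bar{\mathcal P}$, and the minimum equals the infimum in (4). The terminal value of the $Q$-density $Y$ of a minimizer is unique. There is $V\in\mathcal V$ such that*

$$u'(V_T)=\lambda Y_T\qquad\text{and}\qquad VY\text{ is a }Q\text{-martingale}.\tag{5}$$

We call the minimizer the *$v_\lambda$-projection* of $Q$. By the theorem, its probability of default is positive if and only if $v_\lambda(\cdot|Q)$ has no minimizer in $\mathcal P$. The processes $V$ and $Y$ in (5) are strictly positive. Conversely, (5) identifies the projection, because any other $Q$-density $Y'$ satisfies $v(\lambda Y'_T)\ge v(\lambda Y_T)+\lambda V_T(Y_T-Y'_T)$.

If $0<a<1$ and $a\le\gamma$, then (3) gives $u'(x)\le Cx^{-a}$ for $x\ge1$, hence $v(y)\le C(1+y^{1-1/a})$. Therefore (4) holds as soon as

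$$dQ/dP\in L^{1/a}(P)\qquad\text{for some }P\in\mathcal P_e.\tag{6}$$

The next formula is the basis of both tests. It is related to the classical formulas which express the loss of mass of a local martingale through its maximum; see Azéma, Gundy, and Yor [1] and Elworthy, Li, and Yor [3]. Here we use the minimum of the value process instead, and so $Y$ may have jumps.

**Proposition 2.4.** *Let $P\approx R$, let $Y$ be the $P$-density of an extended martingale measure, and let $V\in\mathcal V$ be such that $VY$ is a $P$-martingale. For any stopping time $\sigma\le T$ and $0<x<V_0$,*

$$x\,(1-E_P[Y_\sigma])=E_P\Big[(V_\sigma-x)Y_\sigma;\ \min_{t\le\sigma}V_t\le x\Big].\tag{7}$$

*If $P\in\mathcal P_e$, then for all $y>0$*

$$x\,(1-E_P[Y_\sigma])\le E_P\big[\big((V_\sigma-x)(Y_\sigma-y)\big)^+\big].\tag{8}$$

*Proof.* Let $\rho:=\inf\{t:V_t\le x\}\wedge\sigma$, and let $A\in\mathcal F_\rho$ be the event in (7). Since $V$ is continuous, $V^\rho-x\in\mathcal V$, and so

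$$E_P[(V_\rho-x)Y_\rho]\le V_0-x.$$

The reverse inequality holds because $E_P[V_\rho Y_\rho]=V_0$ and $E_P[Y_\rho]\le1$. We have $V_\rho=x$ on $A$ and $\rho=\sigma$ on $A^c$. Hence $E_P[(V_\sigma-x)Y_\sigma;A^c]=V_0-x$. Subtracting this from $E_P[(V_\sigma-x)Y_\sigma]=V_0-xE_P[Y_\sigma]$ gives (7).

If $P\in\mathcal P_e$, then $E_P[V_\sigma-x;A]\le0$ by the supermartingale property of $V$. Thus the right-hand side of (7) is at most $E_P[(V_\sigma-x)(Y_\sigma-y);A]$, and (8) follows. $\square$

## 3 The Integral Test

Let $Q\approx R$ have density $\psi$. Let $q$ be a quantile function of $\psi$, that is, $R[\psi<q(t)]\le t\le R[\psi\le q(t)]$. For $\theta>0$ define

$$I_\theta(\psi):=\int_0^{1/2}\Big(\frac{q(t)}{q(1-t)}\Big)^\theta\,\frac{dt}t.$$

Given an integer $m\ge1$, we put

$$L_n:=q(2^{-mn}),\qquad U_n:=q(1-2^{-mn}),\qquad\varepsilon_n:=(L_n/U_n)^\theta\qquad(n\ge1).\tag{9}$$

The ratio $q(t)/q(1-t)$ is non-decreasing in $t$. Hence $\varepsilon_n\in(0,1]$ is non-increasing, and for every $m$

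$$I_\theta(\psi)=\infty\quad\Longleftrightarrow\quad\sum_{n\in\mathcal N}\varepsilon_n=\infty,\qquad\text{where }\mathcal N:=\{n:\varepsilon_n\ge2^{-n}\}.\tag{10}$$

**Assumption 3.1.** There are $P\in\mathcal P_e$ and a constant $K$ such that the density process of $R$ with respect to $P$ is the stochastic exponential $Z=\mathcal E(\Lambda)$, where $\Lambda=\int\vartheta\,dX$ and $\langle\Lambda\rangle_T\le K$.

This says that $R$ has bounded mean-variance tradeoff, and $P$ is its minimal martingale measure. The assumption holds in any Itô model with a bounded market price of risk. Put $p_0:=\max(1,1/\gamma)$.

**Theorem 3.2.** *Let Assumption 3.1 hold. Let $Q\approx R$ have a density $\psi\in L^p(R)$ for some $p>p_0$, and suppose that*

$$I_{1/(1+\gamma)}(\psi)=\infty.$$

*Then for every $\lambda>0$ the $v_\lambda$-projection of $Q$ belongs to $\mathcal P_e$.*

For the proof we localize so that $Z$ is bounded above and below. We then show that the optimal pair $(V,Y)$ lies, with high probability, in a band around the graph of $u'$. Finally we sum (8) over a sequence of points $(x_n,y_n)$ along this band.

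Since $\langle\Lambda\rangle_T\le K$, for each real $r$ the conditional expectation $E_P[(Z_T/Z_\sigma)^r|\mathcal F_\sigma]$ is bounded, uniformly in the stopping time $\sigma$. In particular $Z_T$ has moments of all real orders, under both $P$ and $R$. By Hölder's inequality, (6) holds for $p_0<1/a<p$, and so Theorem 2.3 applies. Let $V$ be as in (5), and let $Y$ now denote the $P$-density of the projection. Dividing $u$ by $\lambda$, we may assume that

$$Y_T=\psi Z_T\,u'(V_T).$$

Fix $k>K/2$ and put

$$\sigma:=\inf\{t:|\log Z_t|\ge k\}\wedge T,\qquad W:=Y_\sigma/u'(V_\sigma/2).$$

We write $E_\sigma$ for $E_P[\,\cdot\,|\mathcal F_\sigma]$.

**Lemma 3.3.** *There are constants $c,C,\nu>0$ with the following property. Let $L,U>0$ and $t\in(0,1)$ satisfy $R[\psi<L]\le t$ and $R[\psi>U]\le t$. Then there are events $B,B'\in\mathcal F_\sigma$ such that*

*(i) $Y_\sigma\ge cL\,u'(4V_\sigma)$ outside $B$, and $P[B]\le Ct^\nu$;*

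*(ii) $W\le CU$ outside $B'$, and $E_P[W^{p_0};B']^{1/p_0}\le Ct^\nu$.*

*Proof.* (i) Let $B:=\{P[\psi<L|\mathcal F_\sigma]>1/4\}$. By the Markov and Cauchy–Schwarz inequalities,

$$P[B]\le4E_R[Z_T^{-1};\psi<L]\le Ct^{1/2}.$$

Given $\mathcal F_\sigma$, the event $\{V_T>4V_\sigma\}$ has $P$-probability at most $1/4$. The same holds for $\{Z_T<4c\}$ if $c$ is small, because $E_\sigma[Z_T^{-1}]$ is bounded. Outside $B$ we therefore have $Y_T\ge4cL\,u'(4V_\sigma)$ with conditional probability at least $1/4$. Now use $Y_\sigma\ge E_\sigma[Y_T]$.

(ii) Since $VY$ is a martingale and $Y$ is a supermartingale,

$$V_\sigma Y_\sigma\le\tfrac12V_\sigma Y_\sigma+E_\sigma\big[\psi Z_TV_T\,u'(V_T);\ V_T>V_\sigma/2\big].$$

We apply (3) with exponent $1/p_0\le\gamma$, and then Hölder's inequality together with $E_\sigma[V_T]\le V_\sigma$. This gives

$$W\le2C_0\,E_\sigma\big[\psi Z_T(V_T/V_\sigma)^{1-1/p_0}\big]\le2C_0\,E_\sigma\big[(\psi Z_T)^{p_0}\big]^{1/p_0}.$$

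As $E_\sigma[Z_T^{p_0}]$ is bounded, we obtain

$$W^{p_0}\le C(U^{p_0}+\Delta),\qquad\Delta:=E_\sigma\big[(\psi Z_T)^{p_0};\psi>U\big].$$

Take $B':=\{\Delta>U^{p_0}\}$. The bound outside $B'$ is then clear, and

$$E_P[W^{p_0};B']\le2C\,E_P[\Delta]=2C\,E_R\big[\psi^{p_0}Z_T^{p_0-1};\psi>U\big].$$

Since $\psi^{p_0}Z_T^{p_0-1}\in L^r(R)$ for $1<r<p/p_0$, the last expression is at most a constant times $t^{1-1/r}$. $\square$

*Proof of Theorem 3.2.* We first show that $\delta_\sigma:=1-E_P[Y_\sigma]$ vanishes. Choose $m$ with $m\nu>(2+\gamma)(1+1/\gamma)$, and use the notation (9) with $\theta=1/(1+\gamma)$. Let $B_n$ and $B_n'$ be the events of Lemma 3.3 for $L_n$, $U_n$, and $t=2^{-mn}$. Below, $C$ denotes constants which do not depend on $n$. Define $x_n$ and $y_n$ by

$$L_n\,u'(4x_n)=2^n,\qquad y_n:=2^n/\varepsilon_n.$$

Then $x_n\downarrow0$, $y_{n+1}\ge2y_n$, and

$$U_n\,u'(4x_n)=y_n\,\varepsilon_n^{-\gamma}.\tag{11}$$

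For $n\in\mathcal N$ we have $1/L_n\le2^{(1+\gamma)n}/U_1$. Together with (3), this yields

$$u'(4x_n)\le C2^{(2+\gamma)n},\qquad x_n^{-1}\le C\,u'(4x_n)^{1/\gamma}\le C2^{(2+\gamma)n/\gamma}.\tag{12}$$

As soon as $x_n<V_0$, inequality (8) gives

$$\varepsilon_n\delta_\sigma\le8\varepsilon_nE_P[Y_\sigma;V_\sigma\le8x_n]+s_n+s_n',\tag{13}$$

where

$$s_n:=2^nP[V_\sigma<x_n],\qquad s_n':=\frac{\varepsilon_n}{x_n}E_P[V_\sigma Y_\sigma;\ V_\sigma>8x_n,\ Y_\sigma>y_n].$$

We claim that $s_n$ and $s_n'$ are summable over $\mathcal N$.

By Lemma 3.3 (i), $Y_\sigma\ge c2^n$ on $\{V_\sigma<x_n\}\setminus B_n$. Hence

$$\sum_ns_n\le\sum_n2^nP[Y_\sigma\ge c2^n]+C\sum_n2^{(1-m\nu)n}<\infty,$$

because $Y_\sigma$ is integrable and $m\nu>1$.

On $\{V_\sigma>8x_n\}$, condition (3) gives

$$Y_\sigma=W\,u'(V_\sigma/2)\le C_0W\,u'(4x_n)\,(8x_n/V_\sigma)^\gamma.\tag{14}$$

Outside $B_n'$ we have $W\le CU_n$, and so (11) and (14) imply $\varepsilon_nV_\sigma/x_n\le C(y_n/Y_\sigma)^{1/\gamma}$. The contribution of the complement of $B_n'$ to $s_n'$ is thus at most

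$$C\,E_P\big[Y_\sigma\,(y_n/Y_\sigma)^{1/\gamma};\ Y_\sigma>y_n\big].$$

Since $y_{n+1}\ge2y_n$, these terms sum to at most $CE_P[Y_\sigma]$.

On $B_n'$ we use (14) with $1/p_0$ in place of $\gamma$. The contribution of $B_n'$ to $s_n'$ is at most

$$C\,u'(4x_n)\,x_n^{-1}E_P\big[WV_\sigma^{1-1/p_0};B_n'\big]\le C\,u'(4x_n)\,x_n^{-1}\,2^{-m\nu n},$$

by Hölder's inequality and Lemma 3.3 (ii). This is summable over $\mathcal N$ by (12) and the choice of $m$. The claim is proved.

The expectation in (13) tends to $0$, because $V_\sigma>0$. If $\delta_\sigma$ were positive, we would get $\varepsilon_n\delta_\sigma/2\le s_n+s_n'$ for large $n$, contrary to (10). Thus $\delta_\sigma=0$.

Since $P\in\mathcal P_e$, the stopped process $Y^\sigma$ is again the $P$-density of an extended martingale measure. It is strictly positive and has no default, so $P':=Y_\sigma\cdot P\in\mathcal P_e$. Under $P'$ the process $\Lambda$ is a martingale with $\langle\Lambda\rangle_T\le K$. By Doob's inequality,

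$$E_P[Y_T]\ge P'[\sigma=T]\ge1-P'\Big[\sup_t|\Lambda_t|\ge k-K/2\Big]\ge1-\frac K{(k-K/2)^2}.$$

Letting $k\to\infty$ gives $E_P[Y_T]=1$. $\square$

We now replace Assumption 3.1 by the hypotheses of Kramkov and Weston [9]. Let $P\in\mathcal P_e$, and let $Z$ be the density process of $R$ with respect to $P$. For $0<a<1$, their Muckenhoupt condition $(A_{1/(1-a)})$ can be written as

$$E_P\big[(Z_T/Z_\tau)^{1/a}\,\big|\,\mathcal F_\tau\big]\le C\qquad\text{for all stopping times }\tau\le T.\tag{15}$$

Their upper bound on risk aversion amounts to

$$u'(x)\le C\,u'(2x)\qquad(x>0).\tag{16}$$

**Theorem 3.4.** *Assume (16), and assume (15) for some $P\in\mathcal P_e$ and some $a\in(0,1)$ with $a\le\gamma$. Let $Q\approx R$ have density $\psi$. Suppose that $\psi$ is bounded, or that $\psi\in L^p(R)$ and $\psi Z_T\in L^{p/a}(P)$ for some $p>1$. If*

$$I_{1/(1+\gamma-a)}(\psi)=\infty,$$

*then for every $\lambda>0$ the $v_\lambda$-projection of $Q$ belongs to $\mathcal P_e$.*

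*Proof.* Condition (6) holds. Let $V$ and the $Q$-density $Y$ be as in (5), normalized so that $Y_T=u'(V_T)$, and let $\delta$ be the probability of default. Use (9) with $\theta=1/(1+\gamma-a)$ and a large $m$. If $\psi$ is bounded, take $U_n:=\|\psi\|_\infty$ instead; this does not affect (10).

Put $x_n:=\varepsilon_n2^{-n}$, so that $x_{n+1}\le x_n/2$, and let $A_n:=\{\min_{t\le T}V_t\le x_n\}$. For large $n$, formula (7) gives

$$\varepsilon_n\delta\le2^nE_Q[V_TY_T;V_T\le2^{-n}]+2^nE_Q[V_TY_T;V_T>2^{-n},A_n].\tag{17}$$

The first terms sum to at most $2E_Q[Y_T]$. On $\{V_T>2^{-n}\}$ we have $x_n/V_T<\varepsilon_n$, and so (3) yields

$$2^nV_TY_T\le C_0\,u'(x_n)\,\frac{L_n}{U_n}\Big(\frac{V_T}{x_n}\Big)^{1-a}.\tag{18}$$

Let $\tau_n:=\inf\{t:V_t\le x_n\}\wedge T$. By (15) and Hölder's inequality,

$$E_R\big[(V_T/x_n)^{1-a}\,\big|\,\mathcal F_{\tau_n}\big]\le C\qquad\text{on }A_n.$$

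By Markov's inequality, $R[A_n]\le2R[V_T\le bx_n]$ for a constant $b\ge1$. Hence the contribution of $\{\psi\le U_n\}$ to the second term in (17) is at most

$$C\,u'(x_n)\,L_n\,R[V_T\le bx_n]\le C\,u'(x_n)\big(Q[V_T\le bx_n]+L_12^{-mn}\big).$$

On $\{V_T\le bx_n\}$, conditions (16) and (3) give $u'(x_n)\le CY_T\,(V_T/(bx_n))^\gamma$. Therefore

$$\sum_nu'(x_n)\,Q[V_T\le bx_n]\le CE_Q[Y_T]<\infty.$$

By (18) and Hölder's inequality, the contribution of $\{\psi>U_n\}$ is at most

$$C\,u'(x_n)\,x_n^{-1}E_Q\big[(\psi Z_T)^{1/a-1};\psi>U_n\big]^a.$$

This vanishes if $\psi$ is bounded. Otherwise $(\psi Z_T)^{1/a-1}\in L^r(Q)$ for some $r>1$, and $Q[\psi>U_n]\le C2^{-mn(1-1/p)}$. The last factor is then at most $C2^{-m\nu n}$, with $\nu>0$ independent of $m$.

For $n\in\mathcal N$ we have $x_n\ge4^{-n}$. By (16), $u'(x_n)x_n^{-1}$ then grows at most exponentially, at a rate independent of $m$. For large $m$, the right-hand side of (17) is thus summable over $\mathcal N$. By (10), $\delta=0$. $\square$

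**Remark 3.5.** A model may pass the test without satisfying any Muckenhoupt condition. Let $X$ be a Brownian motion under $R$. Take disjoint events $A_n\in\mathcal F_{T/2}$ with $0<R[A_n]\le e^{-n^2}$, and events $B_n$ determined by $X_T-X_{T/2}$ with $R[B_n]=1/(n+1)$. Put $\psi:=n$ on $A_n\cap B_n$, $\psi:=1/n$ on $A_n\setminus B_n$, and $\psi:=1$ elsewhere. Then $q(t)/q(1-t)\ge c/\log(1/t)$, so Theorem 3.2 applies for every $\gamma$.

On $A_n$, the conditional probability of $B_n$ given $\mathcal F_{T/2}$ is $n/(n+1)$ under $Q$. Under every $P\in\mathcal P_e$ it is $1/(n+1)$, by Lévy's theorem. By Hölder's inequality, the density process of $Q$ with respect to $P$ violates (15) for every $a<1$.

**Remark 3.6.** Continuity of prices cannot be dropped, as the following variant of [7], Example 5.1′, shows. Let $u'(x)=x^{-\gamma}$ and consider one period with $X_0=1$. Given $\eta\in(0,1)$, choose $h\in(0,1)$ with $(1+\eta)(1+h)^{-\gamma}>(1-\eta)(1-h)^{-\gamma}$.

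Under $R$, let $(X_1,\psi)$ take each of the values $(1+h,1+\eta)$ and $(1-h,1-\eta)$ with probability $(1-\rho)/2$. With probability $\rho$, let $\psi=1$ and let $X_1$ have a law with support $[0,2]$, mean $1$, and finite negative moments. Then $R\in\mathcal P_e$, and $E_Q[X_1^{-\gamma}(X_1-1)]>0$ for small $\rho$.

A non-negative value process starting at $1$ holds at most one share. Hence $Y_1:=X_1^{-\gamma}/E_Q[X_1^{1-\gamma}]$ defines an extended martingale measure, which satisfies (5) with $V=X$. We have $E_Q[Y_1]<1$, although $|\psi-1|\le\eta$.

## 4 Defaulting Models in Incomplete Markets

In this section $u'(x)=x^{-\gamma}$. The projection then does not depend on $\lambda$, and we call it the $v$-projection.

**Assumption 4.1.** There is a continuous $R$-local martingale $N$ with $\langle N,X\rangle=0$ and $R[\langle N\rangle_T>0]>0$ which, almost surely, is constant on every interval on which $X$ is constant.

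This holds, for instance, if the volatility of $X$ never vanishes and there is a Brownian motion orthogonal to $X$.

**Theorem 4.2.** *Let $u'(x)=x^{-\gamma}$, and let Assumptions 3.1 and 4.1 hold. Let $1>L_1\ge L_2\ge\dots>0$ and $1<U_1\le U_2\le\dots$ satisfy*

$$\sum_n(L_n/U_n)^{1/(1+\gamma)}<\infty.$$

*For every $\eta\in(0,1)$ there is $Q\approx R$, with a density $\psi$ in $L^p(R)$ for all finite $p$, such that*

$$R\big[\psi\notin[L_n,U_n]\big]\le\eta^n\qquad(n\ge1)$$

*and the $v$-projection of $Q$ has a positive probability of default.*

We will build the optimal pair by moving the density and the value process in turn. Each move is made with such high leverage that all relevant measures assign almost the same probabilities to its two outcomes. The next lemma makes this precise. Recall that a continuous local martingale has the same intervals of constancy as its quadratic variation.

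**Lemma 4.3.** *Let $S$ be a continuous local martingale under some $\hat P\approx R$, and suppose that $N$ is constant on every interval on which $S$ is constant. Let $\tau\le T$ be a stopping time, and let $0<\alpha<1<\beta$. For $k\ge1$ put*

$$E^k:=\mathcal E\big(k(S-S^\tau)\big),\qquad\tau^k:=\inf\{t:E^k_t\notin(\alpha,\beta)\}\wedge T.$$

*Then for $w\in\{\alpha,\beta\}$ and every finite measure $\mu\ll R$,*

$$\lim_{k\to\infty}\mu\big[E^k_{\tau^k}=w,\ \langle N\rangle_{\tau^k}<\langle N\rangle_T\big]=\pi(w)\,\mu\big[\langle N\rangle_\tau<\langle N\rangle_T\big],$$

*where $\pi(\beta):=(1-\alpha)/(\beta-\alpha)$ and $\pi(\alpha):=(\beta-1)/(\beta-\alpha)$.*

*Proof.* By the Dambis–Dubins–Schwarz theorem ([11], Chapter V), on an extension of the space we have $S-S^\tau=B_{\langle S\rangle-\langle S\rangle^\tau}$ for a $\hat P$-Brownian motion $B$. Let $\rho_k$ be the exit time of $s\mapsto\exp(kB_{s/k^2}-s/2)$ from $(\alpha,\beta)$, and let $F_k$ be the event that the exit occurs at $w$. The time $\rho_k$ is finite, its law does not depend on $k$, and $\hat P[F_k]=\pi(w)$.

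The event $F_k\cap\{\rho_k\le k\}$ belongs to $\mathcal G_k:=\sigma(B_s:s\le1/k)$. For integrable $\xi$, Blumenthal's law and backward martingale convergence give $E_{\hat P}[\xi|\mathcal G_k]\to E_{\hat P}[\xi]$ in $L^1$. Hence

$$E_{\hat P}[\xi;F_k]\longrightarrow\pi(w)\,E_{\hat P}[\xi].\tag{19}$$

On $G:=\{\langle N\rangle_\tau<\langle N\rangle_T\}$, let $\tau'$ be the first time at which $\langle N\rangle$ reaches $(\langle N\rangle_\tau+\langle N\rangle_T)/2$. By hypothesis, $h:=\langle S\rangle_{\tau'}-\langle S\rangle_\tau>0$. The event on the left-hand side of the assertion is contained in $G$, and it agrees with $F_k$ on $G\cap\{\rho_k<k^2h\}$. Since $\hat P[G\cap\{\rho_k\ge k^2h\}]\to0$, it remains to apply (19) to $\xi=1_G\,d\mu/d\hat P$. $\square$

*Proof of Theorem 4.2.* **Step 1: two orthogonal local martingales.** By Theorem 3.2 with $\psi=1$, the $v$-projection $P^*$ of $R$ belongs to $\mathcal P_e$. By (5) there is a strictly positive $P^*$-martingale $V^*\in\mathcal V$ with $V_0^*=1$ such that $dR/dP^*$ is a constant multiple of $(V_T^*)^\gamma$. Put $\hat P:=V_T^*\cdot P^*$, and write $V^*=\mathcal E(M^*)$.

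Replace $N$ by its local martingale part under $P^*$. This changes neither $\langle N\rangle$ nor $\langle N,X\rangle$. Let $M$ be the gains process obtained by holding, at each time, one unit of the first asset $i$ which maximizes $d\langle X^i\rangle/d\sum_j\langle X^j\rangle$. Then $M$ has the same intervals of constancy as $X$. By Girsanov's theorem, $N$ and $\hat M:=M-\langle M,M^*\rangle$ are orthogonal continuous local martingales under $\hat P$. Lemma 4.3 applies to both.

**Step 2: the barriers.** Replacing $U_n$ by $\min(U_n,2n^{2(1+\gamma)})$, we may assume that $U_n$ grows at most polynomially. Fix $s>1$ with $s^2L_1\le1\le U_1/s^2$. Choose $\varepsilon_0<1$ so that $\ell_0:=\varepsilon_0$ and $r_0:=\varepsilon_0^{-\gamma}$ lie in $(1/s,s)$. Choose $\kappa>1$ with $\kappa^{1/\gamma}\varepsilon_0<1$. Then take an integer $J$ so large that

$$2\kappa^{-J}\le\eta,\qquad\ell_0(1-2\kappa^{-J})\ge1/s,\qquad r_0+2\sum_{n\ge1}U_n\kappa^{-nJ}\le s.\tag{20}$$

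Put $[\ell_m,r_m]:=[\ell_0,r_0]$ for $m\le J$, and $[\ell_m,r_m]:=[sL_n,U_n/s]$ for $nJ<m\le(n+1)J$, $n\ge1$. These intervals increase with $m$. Define

$$\varepsilon_m:=(\ell_m/r_m)^{1/(1+\gamma)},\qquad c_m:=\ell_m/\varepsilon_m=r_m\varepsilon_m^\gamma,\qquad b_m:=\kappa\max(c_{m-1},c_m).$$

The sequence $(\varepsilon_m)$ is non-increasing and summable, and $c_0=1$. For $m\ge1$,

$$\ell_m/c_{m-1}\le\varepsilon_{m-1}<1,\qquad(b_m/r_m)^{1/\gamma}\le\kappa^{1/\gamma}\varepsilon_{m-1}<1.\tag{21}$$

Round $m$ consists of two moves. Each has a local martingale $S$, barriers $\alpha,\beta$, and a target $w_j$:

| move $j$ | $S$ | $\alpha$ | $\beta$ | $w_j$ |
|---|---|---|---|---|
| $2m-1$ | $N$ | $\ell_m/c_{m-1}$ | $b_m/c_{m-1}$ | $\beta$ |
| $2m$ | $\hat M$ | $(c_m/b_m)^{1/\gamma}$ | $(r_m/b_m)^{1/\gamma}$ | $\alpha$ |

Let $\pi_j:=\pi(w_j)$. We have $w_{2m-1}\ge\kappa$ and $w_{2m}\le\kappa^{-1/\gamma}$. By (21),

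$$1-\varepsilon_{m-1}\le w_{2m-1}\pi_{2m-1}\le1,\qquad\pi_{2m}\ge1-\kappa^{1/\gamma}\varepsilon_{m-1}.\tag{22}$$

**Step 3: the processes.** Start with $\tau_0:=0$ and $H_0:=\Omega$. Given $\tau_{j-1}$ and $H_{j-1}\in\mathcal F_{\tau_{j-1}}$, form $E^k$ and $\tau^k$ as in Lemma 4.3, with $\tau=\tau_{j-1}$, the data of move $j$, and some $k=k_j$. Put $\tau_j:=\tau^k$ on $H_{j-1}$ and $\tau_j:=\tau_{j-1}$ elsewhere. Put

$$H_j:=H_{j-1}\cap\{E^k_{\tau_j}=w_j\}.$$

The events $A_j:=H_j\cap\{\langle N\rangle_{\tau_j}<\langle N\rangle_T\}$, $j\ge0$, are decreasing. Apply the lemma to the restrictions of $R$ and $P^*$ to $H_{j-1}$. It allows us to choose $k_j$ such that, for $\mu=R$ and $\mu=P^*$, the ratio $\mu[A_j]/(\pi_j\mu[A_{j-1}])$ lies between $2^{-2^{-j}}$ and $2^{2^{-j}}$. By (22),

$$R[A_{2m}]\le2\kappa^{-m},\qquad P^*[A_{2m}]\ge\tfrac12P^*[A_0]\prod_{j\le2m}\pi_j.\tag{23}$$

Outside $A_{2m}$, either an earlier move has missed its target or $N$ is constant after $\tau_{2m}$. In both cases $H_{2m+1}$ does not occur. Thus almost surely only finitely many of the intervals $(\tau_{j-1},\tau_j]$ are non-empty. Define

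$$\xi:=\sum_{j\text{ odd}}k_j1_{(\tau_{j-1},\tau_j]},\qquad\xi':=\sum_{j\text{ even}}k_j1_{(\tau_{j-1},\tau_j]},$$

$$Y:=\mathcal E\Big(\int\xi\,dN\Big),\qquad\tilde V:=\mathcal E\Big(\int\xi'\,d\hat M\Big),\qquad D:=Y\tilde V^\gamma.$$

The processes $Y$, $\tilde V$, and $D$ are continuous and strictly positive on $[0,T]$. Outside $A_{2m}$ they are constant after $\tau_{2m}$.

In round $m$, the process $D$ first moves from $c_{m-1}$ within $[\ell_m,b_m]$. If it reaches $b_m$, it then moves within $[c_m,r_m]$, with target $c_m$. Hence

$$D_T\in[\ell_m,r_m]\qquad\text{outside }A_{2m}.\tag{24}$$

On $A_{2m}$ we have $Y_{\tau_{2m}}=y_m:=\prod_{i\le m}w_{2i-1}$ and $\tilde V_{\tau_{2m}}\le\kappa^{-m/\gamma}$.

**Step 4: default.** The process $Y$ is a positive $P^*$-local martingale orthogonal to $X$. It is therefore the $P^*$-density of an extended martingale measure $\bar P$. Since $Y^{\tau_{2m}}$ is bounded, (22) and (23) give

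$$1-E_{P^*}[Y_T;A_{2m}^c]=y_mP^*[A_{2m}]\ge\tfrac12P^*[A_0]\prod_{i\ge0}(1-\varepsilon_i)(1-\kappa^{1/\gamma}\varepsilon_i)>0.$$

Letting $m\to\infty$, we see that $\bar P$ has a positive probability of default.

Under $\hat P$, both $Y$ and $\tilde VY$ are local martingales which are bounded up to time $\tau_{2m}$. Hence

$$1-E_{\hat P}[\tilde V_TY_T;A_{2m}^c]\le\kappa^{-m/\gamma}\,y_m\hat P[A_{2m}]\le\kappa^{-m/\gamma},$$

and so $E_{\hat P}[\tilde V_TY_T]=1$. The process

$$V:=V^*\tilde V=\mathcal E\Big(M^*+\int\xi'\,dM\Big)$$

belongs to $\mathcal V$. We have just shown that $E_{P^*}[V_TY_T]=1$, so $VY$ is a $P^*$-martingale.

**Step 5: the model.** By (20), (23), and (24), we have $1/s\le E_R[D_T]\le s$. Define $Q$ by $\psi:=D_T/E_R[D_T]$. Since $[\ell_{nJ},r_{nJ}]\subseteq[sL_n,U_n/s]$,

$$R\big[\psi\notin[L_n,U_n]\big]\le R[A_{2nJ}]\le2\kappa^{-nJ}\le\eta^n.$$

As $U_n$ grows at most polynomially, $\psi$ has all positive moments, and (6) holds. Finally, $dQ/dP^*$ is a constant multiple of $Y_TV_T^\gamma$. The terminal $Q$-density of $\bar P$ is thus a constant multiple of $u'(V_T)$. So (5) holds, and $\bar P$ is the $v$-projection of $Q$. $\square$

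**Remark 4.4.** Let $q$ be the quantile function of a distribution on $(0,\infty)$ with mean $1$ which violates (2). Choose $t_0$ with $q(t_0)<1<q(1-t_0)$. Apply Theorem 4.2 with $L_n=q(t_0^n)$, $U_n=q(1-t_0^n)$, and $\eta=t_0^2/2$. The quantile function $\tilde q$ of the resulting density satisfies

$$q(t)\le\tilde q(t)\le\tilde q(1-t)\le q(1-t)\qquad(t\le t_0).$$

Thus no bound on the two tails which violates (2) can exclude default.

The theorem also yields a characterization of completeness, for which Assumption 3.1 is not needed.

**Corollary 4.5.** *Let $u'(x)=x^{-\gamma}$. Suppose that all $R$-martingales are continuous and that $X$ has almost surely no interval of constancy. Then $\mathcal P_e$ is a singleton if and only if the $v$-projection of every $Q\approx R$ satisfying (4) belongs to $\mathcal P_e$.*

*Proof.* If $\mathcal P_e=\{P\}$, then $P$ is the projection by Theorem 2.3. Now let $P\ne P'$ belong to $\mathcal P_e$, and take $P$ as the reference measure. Assumption 3.1 holds with $\Lambda=0$. Assumption 4.1 holds with $N$ the density process of $P'$ with respect to $P$. Theorem 4.2 provides a defaulting model. $\square$

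## 5 Robust Projections

Let $g:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous, and finite near $1$, with $g(1)=0$ and $g(x)/x\to\infty$. For $y>0$ write $\{g\le y\}=[\ell(y),r(y)]$, so that $\ell(y)<1<r(y)$. Define

$$J_\gamma(g):=\int_1^\infty\Big(\frac{\ell(y)}{r(y)}\Big)^{1/(1+\gamma)}\frac{dy}y.$$

**Theorem 5.1.** *Let $X$ be continuous, and let Assumptions 2.2 and 3.1 hold.*

*(i) Suppose that $J_\gamma(g)=\infty$, and that $g(x)\ge x^p$ for large $x$ with some $p>\max(1,1/\gamma)$. Let $\mathcal Q$ be a non-empty convex set of probability measures $Q\ll R$ which is closed in variation and satisfies (1). Then for every $\lambda>0$ there are $P_0\in\mathcal P_e$ and $Q_0\in\mathcal Q$ such that*

$$v_\lambda(P_0|Q_0)=\inf_{\bar P\in\bar{\mathcal P}}\ \inf_{Q\in\mathcal Q}v_\lambda(\bar P|Q).$$

*(ii) Suppose that $J_\gamma(g)<\infty$, that $u'(x)=x^{-\gamma}$, and that Assumption 4.1 holds. Then for every $c>0$ there is $Q\approx R$, satisfying (4) and $E_R[g(dQ/dR)]\le c$, such that $\mathcal Q=\{Q\}$ has no robust projection in $\mathcal P$.*

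*Proof.* (i) Divergence of the integral forces $g(0)=\infty$, so every $Q\in\mathcal Q$ is equivalent to $R$. By the de la Vallée-Poussin criterion, the densities form a weakly compact subset of $L^1(R)$. For convex sets with this property, $v_\lambda(\cdot|\cdot)$ attains its infimum over $\bar{\mathcal P}\times\mathcal Q$. This is [5], Theorem 4.5, whose proof only involves the density processes; see also Schied and Wu [13]. If $(\bar P_0,Q_0)$ is a minimizer, then $\bar P_0$ is the $v_\lambda$-projection of $Q_0$.

The density $\psi$ of $Q_0$ belongs to $L^p(R)$. Take $c>E_R[g(\psi)]$. Then $R[g(\psi)>c/t]<t$, and hence

$$\ell(c/t)\le q(t)\le q(1-t)\le r(c/t)\qquad(t\le1/2).$$

Thus $I_{1/(1+\gamma)}(\psi)=\infty$, and Theorem 3.2 shows that $\bar P_0\in\mathcal P_e$.

(ii) Put $y_n:=c2^{n-2}$, $L_n:=\max(\ell(y_n),2^{-n})$, and $U_n:=r(y_n)$. Since $\ell/r$ is non-increasing, the series in Theorem 4.2 converges. Take the model provided by that theorem for $\eta=1/4$. As $g\le y_n$ on $[L_n,U_n]$, its density satisfies

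$$E_R[g(\psi)]\le y_1+\sum_{n\ge1}y_{n+1}4^{-n}=c.\qquad\square$$

**Remark 5.2.** Let $u'(x)=x^{-\gamma}$, and let Assumptions 3.1 and 4.1 hold.

(i) If $g$ grows at most polynomially at infinity, or at most like a power of $1/x$ at $0$, then $J_\gamma(g)<\infty$. So every relative entropy ball around $R$ contains a defaulting model. The same is true of every set $\{Q:dQ/dR\le1+\eta\}$ and every set $\{Q:dQ/dR\ge1-\eta\}$ with $\eta\in(0,1)$.

(ii) Let $g(x)=\exp(x^\alpha)$ for large $x$ and $g(x)=\exp(x^{-\beta})$ for small $x$, where $\alpha,\beta>0$. Then $\ell(y)/r(y)=(\log y)^{-1/\alpha-1/\beta}$ for large $y$. Hence (1) excludes default if and only if $1/\alpha+1/\beta\le1+\gamma$. For logarithmic utility, an exponential moment of $\psi+1/\psi$ suffices, while an exponential moment of $(\psi+1/\psi)^\alpha$ with $\alpha<1$ does not.
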